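# Bit Flipping Cannot Be Debiased for Edit Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to release a private string $A\in\{0,1\}^n$ is to sketch it linearly over $\mathbb F_2$ and flip bits of the sketch. For Hamming distance, the client can subtract the effect of the flips, so a constant privacy budget gives vanishing relative error. We show that for edit distance no such correction exists, whatever the sketch, the noise or the running time.

- Every $\epsilon$-differentially private linear sketch with data-independent noise has error $\Omega(e^{-12\epsilon}k)$ on some query within edit distance $k$.
- There is a fixed public string $B$ whose edit distance to $A$ cannot be estimated to within $o(pn/\log^{11}(2/p))$ from a copy of $A$ with flip rate $p$. The same holds for erasures and for fully interactive locally private protocols. Ignoring the noise gives error $O(pn)$.

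For constant $\epsilon$ and $p$, both bounds are linear and hence optimal. They rest on a coupling of two uniformly random strings that are close in edit distance, although one is asymptotically independent of a sufficiently noisy view of the other.

## 1 Introduction

In private string distance estimation, a curator holds $A\in\{0,1\}^n$ and publishes a differentially private (DP) data structure. A client uses it to estimate the distance from $A$ to a query $B$, under the promise that this distance is at most $k$. Hu, Liu, Liu, Song and Zhang [HLL+24] give such structures for the Hamming distance $D_{\rm ham}$ and the edit distance $D_{\rm edit}$. Both store parities of the bits of $A$, and then flip each stored bit at random. The stated error for edit distance is $\widetilde O(k/e^{\epsilon/(\log k\log n)})$. For constant $\epsilon$, this is no better than always answering zero.

Their estimators are biased, and one might expect this to be easy to repair. For Hamming distance it is. If each bit of $A$ is flipped with a constant probability $p<1/2$, an affine correction reduces the error from $\Theta(n)$ to $O(\sqrt n)$ [War65]. Flipping the bits of a suitable sketch gives a $(1+\gamma)$-approximation with polylogarithmic additive error, for all constants $\gamma,\epsilon>0$ [PS21]. This suggests the following question:

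> *Can the effect of bit flipping be removed from an estimate of edit distance, by a better sketch or a better query algorithm?*

The answer is no. Call a data structure a *noisy linear sketch* if it releases $(\omega,\Phi_\omega A\oplus\zeta)$, where the seed $\omega$ determines a matrix $\Phi_\omega$ over $\mathbb F_2$, and $(\omega,\zeta)$ is independent of $A$. The sketch may have any size, and the noise $\zeta$ may have any correlations. Both structures of [HLL+24] have this form.

**Theorem 1.1.** *There is an absolute constant $c>0$ with the following property. Let $\epsilon>0$ and $k\in[n]$, and suppose $\alpha:=ce^{-12\epsilon}k\ge1$. For every $\epsilon$-DP noisy linear sketch and every query algorithm, there are $A,B\in\{0,1\}^n$ such that:*

- *$D_{\rm edit}(A,B)\le k$;*
- *the estimate differs from $D_{\rm edit}(A,B)$ by more than $\alpha$ with probability greater than $1/3$.*

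When the noise is applied to the string itself, one query defeats all algorithms, and we nearly determine the dependence on the noise rate.

**Theorem 1.2.** *There is an absolute constant $c>0$ with the following property. Let $p\in(0,1/2)$, and suppose $\alpha:=cpn/\log^{11}(2/p)\ge1$. There is a string $B\in\{0,1\}^n$ such that no algorithm estimates $D_{\rm edit}(A,B)$ within $\alpha$, with probability at least $2/3$ for every $A\in\{0,1\}^n$, from any one of the following:*

- *a copy of $A$ with each bit erased independently with probability $2p$;*
- *a copy of $A$ with each bit flipped independently with probability $p$;*
- *the transcript of a fully interactive $\epsilon$-locally private protocol in which each user holds one bit of $A$, where $p=1/(1+e^\epsilon)$.*

We make three remarks. First, the distance from the flipped copy to $B$ is within $3pn$ of the truth with probability $2/3$, by the triangle and Markov inequalities. So doing nothing about the noise is optimal up to a factor that is independent of $n$ and polylogarithmic in $1/p$. Even an algorithm that sees a random $99.9\%$ of the bits of $A$, with their positions, must make error $\Omega(n)$.

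Second, a trusted curator who knows the string $B$ of Theorem 1.2 can achieve error $O(1/\epsilon)$ by adding Laplace noise. At constant $\epsilon$, edit distance therefore has the largest possible gap between the central and local models.

Third, Theorem 1.1 concerns linear sketches and pure DP. We do not prove a linear lower bound for arbitrary private data structures.

The main difficulty is to hide the alignment. Once the client knows roughly how $A$ lines up with $B$, the distance is nearly a sum of local terms, and such a sum can be debiased. Random insertions at all scales almost hide the alignment, but every scale leaks a little and the total diverges. We interleave the insertions with a small number of substitutions that remove the leading part of the leak. What remains is squared at each stage.

## 2 Related Work

**Differential Privacy.** Differential privacy is due to [DMNS06], and the function release model used in [HLL+24] is due to [HRW13]. Steiner [Ste24] studies private approximate matching of a known pattern under Hamming distance. McGregor et al. [MMP+10] show that Hamming distance needs error $\widetilde\Omega(\sqrt n)$ in the two-party model, and that some function of sensitivity one needs linear error. We borrow their observation that the posterior of a private input is a weak random source, from which inner products extract randomness. Chen, Ghazi, Kumar and Manurangsi [CGKM21] prove nearly linear two-party lower bounds for symmetric functions over large domains.

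**Edit Distance.** Andoni, Krauthgamer and Onak [AKO10] use recursive random shifts to prove lower bounds for algorithms that know $B$ and read $n^{o(1)}$ positions of $A$. This is the closest construction we know, and our use of shifts at many scales follows it. In our setting almost all of $A$ may be visible. Mao and Rubinstein [MR26] obtain an approximation scheme by structured subsampling. Theorem 1.2 shows that independent subsampling of positions cannot do the same. Chen et al. [CDL+23] study the different task of approximately reconstructing a string from one trace. For the problems in Theorems 1.1 and 1.2, the only published lower bounds we know are those inherited from Hamming distance, which at constant $\epsilon$ do not exceed the square root of the distance.

**Techniques.** The second-moment calculation in Section 4.1 follows work on unpredictable paths [BPP98] and on detecting a planted path [ACHZ08]. Section 4.2 uses Marton's transportation inequality [Mar86]. The gadgets in Appendix A are variants of those used in fine-grained complexity [BI15, BK15]. We prove the versions we need, in which each private bit occurs only once.

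## 3 Preliminary

We write $D$ for $D_{\rm edit}$, and $\mathrm{wt}(X)$ for the number of ones in $X$. Logarithms are to base two, and all random variables have finite range. A symbol is *matched* by an alignment if it is aligned with an equal symbol. We use three standard facts.

- **(E1)** Removing a common prefix or suffix does not change $D$.
- **(E2)** $D(X_1\cdots X_j,Y)$ is the minimum of $\sum_iD(X_i,Y_i)$ over all factorizations $Y=Y_1\cdots Y_j$.
- **(E3)** One edit changes the length, the number of zeros and the number of ones by at most one each.

### 3.1 Concentration Bounds

**Lemma 3.1 (Hoeffding).** *Among $N$ independent events of probability at most $1/2$, at least $(1/2+\gamma)N$ occur with probability at most $e^{-2\gamma^2N}$.*

**Lemma 3.2 (Marton [Mar86]).** *Let $\nu$ be a product distribution on $\Omega^M$, and let $\mu$ be any distribution on $\Omega^M$. There is a coupling of $\mu$ and $\nu$ in which the expected number of differing coordinates is at most $\sqrt{M\cdot\mathrm{KL}(\mu\|\nu)/2}$, with $\mathrm{KL}$ in nats.*

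### 3.2 Differential Privacy

A mechanism is *$\epsilon$-DP* if changing one input bit changes the probability of each output by a factor of at most $e^\epsilon$. In a *local protocol*, user $i$ holds $A_i$ and private coins, and the users and an analyst exchange public messages in any number of rounds. The protocol is *$\epsilon$-locally private* if its transcript is $\epsilon$-DP.

For $u,a\in\mathbb F_2^m$, let $\chi_u(a)=(-1)^{\langle u,a\rangle}$. The next definition collects all that we use about a release.

**Definition 3.3 (Hiding view).** Let $a\in\mathbb F_2^m$ be uniform, let $V$ be a randomized function of $a$, and put $\mu_V(u)=\mathbb E[\chi_u(a)\mid V]$. We call $V$ *$p$-hiding* if:

1. $\mathbb E[\mu_V(u)\mu_V(u')]=0$ whenever $u\ne u'$;
2. $\sum_{u:\,\mathrm{supp}(u)\subseteq T}\mathbb E[\mu_V(u)^2]\le(2-2p)^{|T|}$ for every $T\subseteq[m]$.

**Lemma 3.4.** *Let $A$ consist of the bits of $a$ at $m$ fixed positions, and of constants elsewhere. Any $\epsilon$-DP noisy linear sketch of $A$ is $p$-hiding for $p=1/(1+e^\epsilon)$. Also, a copy of $a$ with erasure rate $1/4$ is $1/8$-hiding.*

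*Proof.* For $v\in\mathbb F_2^m$, let $\bar v\in\mathbb F_2^n$ carry $v$ at the $m$ positions and zeros elsewhere. Put $\tau_v(\omega,y)=(\omega,y\oplus\Phi_\omega\bar v)$. The pairs $(a\oplus v,\tau_vV)$ and $(a,V)$ have the same law. Hence $\tau_vV$ has the law of $V$, and $\mu_{\tau_vV}(u)=\chi_u(v)\mu_V(u)$. Therefore
$$\mathbb E[\mu_V(u)\mu_V(u')]=\chi_{u\oplus u'}(v)\,\mathbb E[\mu_V(u)\mu_V(u')].$$
If $u\neq u'$, some $v$ makes the sign negative. This proves property 1.

By Bayes' rule and privacy, given $V$ and all other bits of $a$, each bit takes each value with probability at most $1-p$. By averaging, the same holds given $V$ and any subset of the other bits. Thus $\Pr[a_T=x\mid V]\le(1-p)^{|T|}$ for all $x$. Parseval's identity gives
$$\sum_{\mathrm{supp}(u)\subseteq T}\mu_V(u)^2=2^{|T|}\sum_x\Pr[a_T=x\mid V]^2\le(2-2p)^{|T|}.$$

An erased copy is a linear sketch whose seed is the erased set. It has property 1, whose proof did not use privacy. It also has $\mathbb E[\mu_V(u)^2]=(3/4)^{\mathrm{wt}(u)}$, so the sum in property 2 equals $(7/4)^{|T|}$. ∎

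## 4 Close Strings That Look Independent

Let $\Gamma$ be a finite alphabet with the uniform measure, and let $\psi_0=1,\psi_1,\dots,\psi_J$ be orthonormal real functions on $\Gamma$, with $J\ge1$. For $u\in\{0,\dots,J\}^N$, put $\psi_u(X)=\prod_i\psi_{u_i}(X_i)$ and $\mathrm{supp}(u)=\{i:u_i\ne0\}$. For a pair $(X,Y)$ with $X$ uniform on $\Gamma^N$, define the *leak* $\mathcal L$ by
$$w(u)=\mathbb E\big[\mathbb E[\psi_u(X)\mid Y]^2\big],\qquad \mathcal L(s)=\sum_{\emptyset\ne S\subseteq[N]}s^{|S|}\max_{\mathrm{supp}(u)=S}w(u).$$
By Jensen's inequality, $w(u)\le1$, and further processing of $Y$ cannot increase any $w(u)$.

**Theorem 4.1.** *Let $b\ge\max\{10^4,\log|\Gamma|\}$ be an integer. For every $N\ge1$ there is a pair $(X,Y)$ such that:*

- *each of $X$ and $Y$ is uniform on $\Gamma^N$;*
- *$\mathbb E[D(X,Y)]\le20N/b$;*
- *$\mathcal L(b^{-321})\le1/(b\log(2N))$.*

The point is that the rate $b^{-321}$ does not depend on $N$. The construction is Algorithm 1. Its two subroutines and its parameters are given in the next three subsections.

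> **Algorithm 1.** $\mathrm{Hide}_t(X)$, for $X\in\Gamma^{N_t}$
>
> 1. If $t=0$, return $X$.
> 2. Cut $X$ into $M_t$ blocks $X^1,\dots,X^{M_t}$ of length $N_{t-1}$.
> 3. Independently set $Y^i\gets\mathrm{Hide}_{t-1}(X^i)$.
> 4. Set $W\gets\mathrm{Spread}(Y^1,\dots,Y^{M_t})$, with rate $\eta_t$.
> 5. Return $\mathrm{Balance}(W)$, with degree $d_t$.

In Sections 4.1 and 4.2, $(X^i,Y^i)_{i\in[M]}$ are independent copies of a pair whose marginals are uniform on $\Gamma^N$ and $\Gamma^{N'}$. The symbols $w$ and $\mathcal L$ refer to this pair. We write $\mathbf X=X^1\cdots X^M$ and $\varphi_v(y)=\mathbb E[\psi_v(X^1)\mid Y^1=y]$. For $v\ne0$, the function $\varphi_v$ has mean zero and second moment $w(v)$.

### 4.1 Random Insertions

Given a rate $\eta\in(0,1]$, put
$$\theta=\frac{\eta}{\log(4M)},\qquad\Lambda=\frac{2\log^2(4M)}{\eta},\qquad M'=\lfloor(1+\eta)M\rfloor.$$
Draw independent integers $\xi_0,\dots,\xi_{M-1}$ as follows. The integer $\xi_0$ is uniform in $[0,\theta M]$. For $i\ge1$, the integer $\xi_i$ is uniform in $[0,\theta2^h]$, where $2^h$ is the largest power of two dividing $i$. Set
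$$\pi(i)=i+\xi_0+\dots+\xi_{i-1}.$$
For each $h\le\log M$, the corresponding $\xi_i$ sum to at most $\theta M$. So $\pi$ is an increasing map from $[M]$ to $[M']$.

The procedure Spread outputs $M'$ blocks $W=W_1\cdots W_{M'}$, with $W_{\pi(i)}=Y^i$ and fresh uniform blocks elsewhere. Given $\pi$, the string $W$ is uniform. Hence $W$ is independent of $\pi$.

**Lemma 4.2.** *Let $0<s'\le s\le1$. In the leak of $(\mathbf X,W)$ at $s'$:*

- *the sets that meet exactly $j$ blocks contribute at most $(\Lambda\mathcal L(s))^j$;*
- *the sets of size greater than $d$ that lie inside one block contribute at most $\Lambda\mathcal L(s)(s'/s)^d$.*

*Proof.* Let $u=(u^1,\dots,u^M)\neq0$ and $I=\{i:u^i\ne0\}=\{i_1<\dots<i_j\}$. Since $\pi$ is independent of $W$,
$$\mathbb E[\psi_u(\mathbf X)\mid W]=\mathbb E_\pi\prod_{i\in I}\varphi_{u^i}(W_{\pi(i)}).\tag{1}$$
Square this using an independent copy $\pi'$ of $\pi$, and average over $W$. A term vanishes unless $\pi(I)=\pi'(I)$, because the factors have mean zero. Both maps are increasing, so they must then agree on $I$. Thus the second moment of (1) is
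$$q(I)\prod_{i\in I}w(u^i),\qquad\text{where }q(I)=\Pr[\pi=\pi'\text{ on }I].$$

The variables $\pi(i_1),\pi(i_2)-\pi(i_1),\dots,\pi(i_j)-\pi(i_{j-1})$ are independent. The first contains the summand $\xi_0$, so it takes each value with probability at most $1/(\theta M)$. Any $\Delta$ consecutive integers include a multiple of a power of two that is at least $\Delta/2$. So an increment over a gap of length $\Delta$ takes each value with probability at most $2/(\theta\Delta)$. Summing over $i_1$ and the gaps gives
$$\sum_{|I|=j}q(I)\le\frac1\theta\Big(\sum_{\Delta=1}^M\frac2{\theta\Delta}\Big)^{j-1}\le\Lambda^j.$$
Both claims follow by maximizing over each $u^i$ with a given support, and then summing over supports. ∎

### 4.2 Balancing

The term $j=1$ of Lemma 4.2 is larger than $\mathcal L(s)$, so insertions alone cannot be iterated. We now remove its low-degree part.

**Lemma 4.3.** *Let $d\ge1$ be an integer and $R=(N|\Gamma|)^d$. Suppose that $M$ is a perfect square and $\max\{R,\Lambda^2\}\le M^{1/4}$. There is a randomized map $Y'=\mathrm{Balance}(W)$ such that:*

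- *$Y'$ is uniform, and differs from $W$ in at most $\eta M$ blocks in expectation;*
- *in the leak of $(\mathbf X,Y')$ at any $s'\le1$, the sets of size at most $d$ that lie inside one block contribute at most $\Lambda^2M^{-1/4}$.*

*Proof.* Cut $[M']$ into at most $2\sqrt M$ consecutive windows of length at most $\sqrt M$. There are at most $R$ indices $v$ with $1\le|\mathrm{supp}(v)|\le d$. For each such $v$ and each window $U$, round
$$\Sigma_{v,U}=\sum_{y\in U}\varphi_v(W_y)$$
to the nearest multiple of $1/M$. Let $Q$ be the list of rounded values.

Each $\psi_j$ is bounded by $|\Gamma|^{1/2}$, so $|\varphi_v|\le R$ and $|\Sigma_{v,U}|\le M$. Each entry of $Q$ therefore has at most $2M^2+1\le M^3$ possible values. The entropy of $Q$ is at most $6M^{3/4}\ln M$ nats.

For each value $q$, use Lemma 3.2 to couple the law of $W$ given $Q=q$ with the uniform law, treating blocks as coordinates. Given $W$, draw $Y'$ according to the coupling for $q=Q(W)$. Then $Y'$ is uniform and *independent of $Q$*. The divergence in Lemma 3.2 is $\ln(1/\Pr[Q=q])$, whose mean is the entropy of $Q$. By Jensen's inequality, the expected number of changed blocks is at most
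$$\sqrt{6M^{7/4}\ln M}\le\eta M,$$
where we used $M'\le2M$ and $M^{1/4}\ge\Lambda^2\ge6\eta^{-2}\ln M$.

Each $\Sigma_{v,U}$ has mean zero and is within $1/(2M)$ of a variable independent of $Y'$. Hence
$$|\mathbb E[\Sigma_{v,U}\mid Y']|\le1/M.\tag{2}$$

Fix a block $i$ and an index $v$ as above. Condition on $\xi_1,\dots,\xi_{M-1}$ in (1). This shows that $\mathbb E[\psi_v(X^i)\mid W]$ is a fixed convex combination of averages $|P|^{-1}\sum_{y\in P}\varphi_v(W_y)$ over intervals $P$ of length at least $\theta M$.

Such an interval consists of at most $|P|$ whole windows and at most $2\sqrt M$ other indices. Take conditional expectations given $Y'$. By (2), the whole windows contribute at most $1/M$ in absolute value. The other terms are independent, with mean zero and variance at most one. So they contribute at most $(2\sqrt M)^{1/2}/(\theta M)$ in $L^2$ norm. Therefore
$$\mathbb E\big[\mathbb E[\psi_v(X^i)\mid Y']^2\big]\le\frac9{\theta^2M^{3/2}}.$$
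There are at most $MR\le M^{5/4}$ sets to sum over, and $9/\theta^2\le\Lambda^2$. ∎

### 4.3 Proof of Theorem 4.1

Set
$$m_t=b^{(t+3)^2},\qquad M_t=16^{m_t},\qquad\eta_t=b^{-t},\qquad d_t=b^{2t}.$$
Let $N_0=1$ and $N_t=M_tN_{t-1}$. Let $s_0=b^{-320}$ and $s_t=(1-b^{-t})s_{t-1}$, so that $s_t\ge b^{-321}$ for all $t$.

At level $t\ge1$ we have $\Lambda\le50m_t^2b^t\le m_t^3$. Also $\log(N_{t-1}|\Gamma|)\le5m_{t-1}$, so $\log R\le5m_{t-1}b^{2t}\le m_t$. Since $M_t^{1/4}=2^{m_t}$, Lemma 4.3 applies. In particular, $\mathrm{Hide}_t$ maps uniform strings to uniform strings.

**Part I: the leak.** Let $\mathcal L_t$ be the leak of $(X,\mathrm{Hide}_t(X))$. We prove by induction that
$$\mathcal L_t(s_t)\le m_{t+1}^{-20}.\tag{3}$$
For $t=0$, both sides equal $b^{-320}$. For $t\ge1$, divide the sets into three classes: those meeting several blocks, large sets inside one block, and small sets inside one block. Balancing cannot increase the contribution of the first two classes. Lemmas 4.2 and 4.3 give
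$$\mathcal L_t(s_t)\le\sum_{j\ge2}m_t^{-17j}+m_t^{-17}e^{-b^t}+m_t^62^{-m_t}\le4m_t^{-34}.$$
The last step uses $b^t\ge17(t+3)^2\ln b$, which holds for $b\ge10^4$. Since $m_{t+1}\le m_t^{25/16}$, this proves (3).

Given $N$, choose $t$ with $N_t\le N<N_{t+1}$. Take $M=\lceil N/N_t\rceil\le M_{t+1}$ copies of the level-$t$ pair, and apply only Spread, with rate $\eta_{t+1}$. By Lemma 4.2, the leak at $s_t$ is at most
$$2m_{t+1}^{-17}\le\frac1{b\log(2N)},$$
because $b\le m_{t+1}$ and $\log(2N)\le6m_{t+1}$. Let $X$ and $Y$ be the first $N$ symbols of the two strings. Truncation preserves uniformity and does not increase the leak.

**Part II: the distance.** At every level, the output is at most $\prod_{i\ge1}(1+\eta_i)\le2$ times as long as the input. Level $i$ inserts or replaces at most a $2\eta_i$ fraction of its blocks in expectation. So the expected number of edits per input symbol is at most $\sum_{i\ge1}4\eta_i\le5/b$. Before truncation, the input has length less than $2N$. By (E2) and (E3), truncating both strings to the same length at most doubles their distance. Hence $\mathbb E[D(X,Y)]\le20N/b$. ∎

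## 5 Lower Bounds for Edit Distance

Theorem 4.1 tolerates only a faint view of $X$, whereas our adversary may see almost all of $A$. We bridge the two by making each symbol of $X$ a random parity of many bits of $A$.

### 5.1 Construction

The first lemma lets edit distance test a parity. The second keeps neighboring blocks from interfering. Both are proved in Appendix A.

**Lemma 5.1.** *Let $L=2h+1$, and let $H$ be a power of two. There are integers $\kappa\le K=O(LH^{11})$ and maps*
$$E:(\{0,1\}^L)^H\to\{0,1\}^K,\qquad F:\mathbb F_2^H\times\mathbb F_2\to\{0,1\}^K$$
*with the following properties.*

- *$E(x)$ contains each bit of $x$ at one fixed position, and is constant elsewhere.*
- *Suppose $\mathrm{wt}(x_i)=h+a_i$ with $a_i\in\{0,1\}$ for all $i$. Then $D(E(x),F(r,z))\ge\kappa$, with equality if and only if $\langle r,a\rangle=z$.*

**Lemma 5.2.** *If $|X|,|Y|\le K$, then for all $i,j,i',j'\ge0$,*
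$$D(0^i1^KX1^K0^j,\ 0^{i'}1^KY1^K0^{j'})\ge D(X,Y).$$

Fix $L$, $H$ and $N\ge20$. For $X\in\{0,1\}^K$, define the block
$$[X]=0^{400K}1^KX1^K0^{400K}.$$
It has length $\ell=803K=O(LH^{11})$, and we call $1^KX1^K$ its *core*. Put $b=40000\ell$, $J=2^H-1$ and $\Gamma=(\mathbb F_2^H\setminus\{0\})\times\mathbb F_2$. For nonzero $u\in\mathbb F_2^H$, let
$$\psi_u(r,z)=\sqrt J\,(-1)^z\,\mathbf 1[r=u].$$
Together with $\psi_0=1$, these functions are orthonormal on $\Gamma$.

Draw $a_1,\dots,a_N\in\mathbb F_2^H$ uniformly. Encode each bit $a_{j,i}$ by an independent uniform string $x_{j,i}\in\{0,1\}^L$ of weight $h+a_{j,i}$. Set
$$A=[E(x_1)]\cdots[E(x_N)],\qquad B=[F(Y_1)]\cdots[F(Y_N)],$$
where $Y\in\Gamma^N$ comes from one of two experiments.

- **Near.** Draw independent uniform nonzero $r_j\in\mathbb F_2^H$, and put $X_j=(r_j,\langle r_j,a_j\rangle)$. Then $X$ is uniform on $\Gamma^N$. Draw $Y$ given $X$ from the coupling of Theorem 4.1.
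- **Far.** Draw $Y$ uniformly, independently of everything else.

### 5.2 Distance Guarantee

**Lemma 5.3.** *In Near, $D(A,B)\le\kappa N+N/20$ with probability at least $0.99$. In Far, $D(A,B)>\kappa N+N/10$ with probability at least $0.99$.*

*Proof.* In Near, Lemma 5.1 and the triangle inequality give $D(A,B)\le\kappa N+\ell D(X,Y)$. By Markov's inequality, the last term exceeds $N/20$ with probability at most $400\ell/b=0.01$.

In Far, suppose that $D(A,B)\le\kappa N+N/10$. An optimal alignment maps the $j$-th block of $A$ to a substring $B_j$ of $B$, at some cost $c_j$. Call $j$ *good* if $c_j\le\kappa$.

Let $j$ be good. Its core has at least $2K$ ones and $c_j\le K$, so one of these ones is matched. Its partner lies in the core of some block $j+\Delta_j$ of $B$. By (E3), the partner has between $399K$ and $404K$ symbols on each side of it in $B_j$. Cores have length $3K$ and are $800K$ apart. So $B_j$ consists of this whole core surrounded by zeros. By Lemmas 5.2 and 5.1, we have $c_j=\kappa$ and
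$$\langle r,a_j\rangle=z,\qquad\text{where }(r,z)=Y_{j+\Delta_j}.\tag{4}$$
Every other index costs at least $\kappa+1$. Hence at least $0.9N$ indices are good.

Put $\Delta_0=0$, and put $\Delta_j=\Delta_{j-1}$ if $j$ is not good. At the matched symbol of a good block, the position in $B$ minus the position in $A$ is within $3K$ of $\Delta_j\ell$. This displacement starts at zero and changes by at most one per edit. There are at most $2KN$ edits, so
$$\sum_{j=1}^N|\Delta_j-\Delta_{j-1}|\le\frac{2KN}{\ell-6K}\le\frac N{200}.$$
For any $\rho\in(0,1)$, the number of such integer sequences is at most $\rho^{-N/200}\big(\frac{1+\rho}{1-\rho}\big)^N$. At $\rho=1/100$, this is at most $e^{N/20}$.

Now fix $Y$ and one such sequence, and regard (4) as false if $j+\Delta_j\notin[N]$. The $a_j$ are independent and uniform, and $r\ne0$. So the events (4) are independent, each with probability at most $1/2$. By Lemma 3.1, at least $0.9N$ of them occur with probability at most $e^{-0.32N}$. A union bound gives $e^{-N/4}<0.01$. ∎

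### 5.3 Indistinguishability Guarantee

**Lemma 5.4.** *Let $V$ be a $p$-hiding view of $a=(a_1,\dots,a_N)$, independent of $Y$ given $a$. If*
$$2(1-p)^H\le b^{-321},\tag{5}$$
*then the laws of $(V,Y)$ in Near and Far are within total variation distance $0.01$.*

*Proof.* The law in Far is the product of the marginals of the law in Near. Put $\lambda_Y(u)=\mathbb E[\chi_u(a)\mid Y]$, computed in Near. By conditional independence and Parseval's identity, the likelihood ratio is
$$2^{HN}\sum_{a'}\Pr[a=a'\mid V]\,\Pr[a=a'\mid Y]=1+\sum_{u\ne0}\mu_V(u)\lambda_Y(u).$$
By property 1 of Definition 3.3, the $\chi^2$-divergence equals
$$\sum_{u\ne0}\mathbb E[\mu_V(u)^2]\cdot\mathbb E[\lambda_Y(u)^2].\tag{6}$$

Write $u=(u_1,\dots,u_N)$ with $u_j\in\mathbb F_2^H$, and let $S=\{j:u_j\ne0\}$. Given $X$, the $a_j$ are independent and uniform on affine hyperplanes. Hence $\mathbb E[\chi_u(a)\mid X]=J^{-|S|/2}\psi_u(X)$, and so $\mathbb E[\lambda_Y(u)^2]=J^{-|S|}w(u)$.

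By property 2, the values $\mathbb E[\mu_V(u)^2]$ with a given $S$ sum to at most $(2-2p)^{H|S|}$. Since $2^H/J\le2$, the sum (6) is at most $\mathcal L(2(1-p)^H)\le1/b$. The total variation distance is therefore at most $\frac12b^{-1/2}\le0.01$. ∎

### 5.4 Proofs of the Main Theorems

In both proofs we append zeros to $A$ and $B$ to reach length $n$. By (E1), this preserves their distance.

*Proof of Theorem 1.1.* Take $L=1$, so that $x_{j,i}=a_{j,i}$, and put $p=1/(1+e^\epsilon)$. By Lemma 3.4, the release is a $p$-hiding view of $a$. Since $b=O(H^{11})$, condition (5) holds for some power of two $H=O(p^{-1}\log(2/p))$. Then $\ell=O(e^{12\epsilon})$.

Choose $c$ so that $\alpha\le k/(80\ell)$, and let $N=\lfloor k/\ell\rfloor$. Since $\alpha\ge1$, we have $N\ge80$ and $\alpha\le N/40$. In both experiments, $D(A,B)\le N\ell\le k$ always holds.

Suppose the error is at most $\alpha$ with probability at least $2/3$ on every such pair. Consider the test that accepts when the estimate is at most $\kappa N+3N/40$. By Lemma 5.3, it accepts with probability at least $2/3-0.01$ in Near, and at most $1/3+0.01$ in Far. It sees only the release and $B$, which contradicts Lemma 5.4. ∎

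*Proof of Theorem 1.2.* Replacing erasures by fair coins turns the first kind of input into the second. The third kind can be simulated from the second, by Lemma B.1. So it suffices to treat erasures.

Let $L=2h+1$ be the least odd integer with $L\ge1/p$. For $\beta\in\{0,1\}$, let $P_\beta$ be the law of an erased copy of a uniform string of length $L$ and weight $h+\beta$. With probability at least $1-e^{-2}>1/2$, some position is erased. Condition on a nonempty erased set, and fix one position in it. For either value of $\beta$, the other $2h$ bits have weight $h$ with probability $(h+1)/L>1/2$, and in that case they are uniform among such strings. Thus $P_0$ and $P_1$ overlap in mass at least $1/4$, and we can write
$$P_\beta=\tfrac14P_*+\tfrac34P'_\beta$$
for distributions $P_*,P_0',P_1'$. Consequently, the erased copy of $A$ can be generated from a copy of $a$ with erasure rate $1/4$. The latter is $1/8$-hiding by Lemma 3.4.

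With hiding parameter $1/8$, condition (5) holds for some power of two $H=O(\log(2/p))$. Then $\ell=O(p^{-1}\log^{11}(2/p))$. Choose $c$ so that $\alpha\le n/(80\ell)$, and let $N=\lfloor n/\ell\rfloor$. Again $N\ge80$ and $\alpha\le N/40$.

For each $y$, condition both experiments on $Y=y$, and add three numbers: the two failure probabilities in Lemma 5.3, and the total variation distance between the two laws of the erased copy. The string $Y$ is uniform in both experiments, so this sum averages to at most $0.03$. Fix a $y$ for which it is at most $0.03$. This fixes $B$, without reference to any algorithm. An accurate estimator for this $B$ would make the test above accept with probabilities that differ by at least $1/3$ minus the two failure probabilities. That is a contradiction. ∎

**Remark 5.5.** Theorem 4.1 has a consequence that needs no gadgets. Take $\Gamma=\{0,1\}$ and $\psi_1(x)=(-1)^x$, and let $V$ reveal each bit of $X$ independently with probability $s=b^{-321}$. The calculation leading to (6) gives $\chi^2$-divergence exactly $\mathcal L(s)$. So two uniform binary strings can be at expected edit distance $20N/b$, while one of them is within total variation $O(1/\sqrt{\log N})$ of being independent of a constant-rate sample of the other.

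## 6 Conclusion

At every constant privacy budget, noisy linear sketches and local protocols need linear error for edit distance, although both achieve vanishing relative error for Hamming distance. Changing the hash functions, the noise distribution or the query algorithm cannot avoid this. Two questions are left open here. One is whether the factor $\log^{11}(2/p)$ in Theorem 1.2 can be removed. The other is whether Theorem 1.1 holds for nonlinear releases. Our proof uses linearity only for property 1 of Definition 3.3.

## Appendix A. Proofs for the Edit Distance Gadgets

### A.1 Proof of Lemma 5.2

By (E1), we may assume that at each end at most one of the two strings has outer zeros. Take an optimal alignment. If it matches an outer zero, then the $K$ ones at that end of the other string are all unmatched. The cost is then at least $K\ge D(X,Y)$. Otherwise, remove all outer zeros. Removing an unmatched symbol never increases the cost of an alignment. So the cost is at least $D(1^KX1^K,1^KY1^K)=D(X,Y)$. ∎

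### A.2 Sums and Minima

**Lemma A.1 (Sum).** *Let $X,X',Y,Y'$ have length at most $K$, and let $Z=0^{6K}1^{6K}0^{6K}$. Then*
$$D(XZX',YZY')=D(X,Y)+D(X',Y').$$
*Both new strings have length at most $20K$.*

*Proof.* The upper bound is clear, and shows that the distance is at most $2K$. Put $g=3K$, and cut the first string at the midpoints of the three runs of $Z$. In an optimal factorization (E2), each cut moves by at most $2K$. The lengths of $X$ and $Y$ differ by at most $K$, so each cut lands in the corresponding run of the second string. For some $e_1,e_2,e_3\in[-g,g]$, the four pairs of pieces are therefore
$$(X0^g,\ Y0^{g+e_1}),\quad(0^g1^g,\ 0^{g-e_1}1^{g+e_2}),\quad(1^g0^g,\ 1^{g-e_2}0^{g+e_3}),\quad(0^gX',\ 0^{g-e_3}Y').$$
By (E1) and the triangle inequality, the outer pairs cost at least $D(X,Y)-|e_1|$ and $D(X',Y')-|e_3|$. By counting zeros, the inner pairs cost at least $|e_1|$ and $|e_3|$. ∎

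**Lemma A.2 (Minimum).** *Let $X,Y_0,Y_1$ have length at most $K$, where $Y_0$ and $Y_1$ have equal length and weight. Put*
$$G(U)=0^{5K}1^KU1^K0^{5K},\qquad Y^*=G(Y_0)1^{5K}G(Y_1),\qquad X^*=1^PG(X)1^P,$$
*with $P=|Y^*|$. Then $D(X^*,Y^*)=C+\min_iD(X,Y_i)$, where $C$ depends only on $K$ and on the length and weight of $Y_0$. Both new strings have length at most $75K$.*

*Proof.* If $|U|\le P$, then $D(1^P,U)=P-\mathrm{wt}(U)$. So (E2) gives
$$D(X^*,Y^*)=2P-\mathrm{wt}(Y^*)+\min_U\big(\mathrm{wt}(U)+D(G(X),U)\big),$$
where $U$ ranges over substrings of $Y^*$. Let $g=\mathrm{wt}(G(Y_0))\le3K$ and $\delta=\min_iD(X,Y_i)\le K$. The choices $U=G(Y_i)$ show that the minimum is at most $g+\delta$.

Suppose some $U$ has value less than $g+\delta\le4K$. Then $U$ does not contain the whole middle run $1^{5K}$. Removing a one from an end of $U$ does not increase its value, so we may assume that $U$ is a substring of one $G(Y_i)$. By (E3), $U$ has more than $6K$ zeros, so it meets both outer runs of $G(Y_i)$. Hence $\mathrm{wt}(U)=g$, and $D(G(X),U)\ge\delta$ by Lemma 5.2. This is a contradiction. ∎

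### A.3 Proof of Lemma 5.1

We induct on $H$, at first allowing $E$ and $F$ to have different lengths. We also maintain that all strings $F(r,z)$ have the same length and weight. In each use of Lemma A.1 or A.2, we take one length bound for all values of $x$, $r$ and $z$.

Let $H=1$, and let $\mathrm{wt}(x)=h+a$. Take the separator $Z$ of Lemma A.1 for the bound $2L$, and define
$$T_0=0^LZ1^L,\qquad T_1=1^LZ0^L,\qquad T_\bot=1^hZ1^{h+1}0^L.$$
These have equal length and weight. Lemma A.1, with $X'$ empty, gives
$$D(xZ,T_0)=L+h+a,\qquad D(xZ,T_1)=L+h+1-a,\qquad D(xZ,T_\bot)\ge L+h+1.$$
Apply Lemma A.2 to $xZ$ and the following pair:

- $(T_z,T_z)$ if $r=1$;
- $(T_0,T_1)$ if $(r,z)=(0,0)$;
- $(T_\bot,T_\bot)$ if $(r,z)=(0,1)$.

The minimum over the pair is at least $L+h$, with equality exactly when $ra=z$. The resulting strings $E(x)$ and $F(r,z)$ have length $O(L)$.

To pass from $H$ to $2H$, split $x=(x',x'')$, $a=(a',a'')$ and $r=(r',r'')$. With a new separator $Z$ from Lemma A.1, put
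$$X=E(x')\,Z\,E(x''),\qquad Y_i=F(r',i)\,Z\,F(r'',z\oplus i)\quad(i=0,1).$$
Then $D(X,Y_i)\ge2\kappa$, with equality exactly when $\langle r',a'\rangle=i$ and $\langle r'',a''\rangle=z\oplus i$. Some $i$ gives equality if and only if $\langle r,a\rangle=z$. Lemma A.2 now provides the new maps and the new constant. Each bit of $x$ still occurs once, and the new strings $F(r,z)$ have equal length and weight.

Each doubling multiplies the length bound by $20\cdot75<2^{11}$, so the final lengths are $O(LH^{11})$. To make them equal, apply Lemma A.1 once more. After the separator, put nothing on the longer side and the required number of zeros on the shorter side. This adds a constant to all distances. Finally, $\kappa\le K$, because $\kappa$ is a distance between two strings of length $K$. ∎

## Appendix B. Local Protocols

The following reduction is due to Kairouz, Oh and Viswanath [KOV15]. We include its short proof.

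**Lemma B.1.** *The transcript of an $\epsilon$-locally private protocol on one-bit inputs can be generated from a copy of $A$ with flip rate $p=1/(1+e^\epsilon)$.*

*Proof.* The users have independent coins, so $\Pr[\tau\mid A]=g(\tau)\prod_if_i(\tau,A_i)$ for nonnegative functions $g$ and $f_i$. For every possible transcript $\tau$, privacy gives $e^{-\epsilon}\le f_i(\tau,0)/f_i(\tau,1)\le e^\epsilon$. Hence
$$\tilde f_i(\tau,y)=\frac{(1-p)f_i(\tau,y)-pf_i(\tau,1-y)}{1-2p}\ge0.$$
For $\widetilde A\in\{0,1\}^n$, put $\widetilde P(\tau\mid\widetilde A)=g(\tau)\prod_i\tilde f_i(\tau,\widetilde A_i)$. This is a linear combination of the laws $\Pr[\,\cdot\mid A']$ with coefficients that sum to one. It is nonnegative, so it is a probability distribution. Moreover,
$$(1-p)\tilde f_i(\tau,y)+p\tilde f_i(\tau,1-y)=f_i(\tau,y).$$
So if $\widetilde A$ is the flipped copy of $A$, a sample from $\widetilde P(\,\cdot\mid\widetilde A)$ has exactly the law of the transcript. ∎
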